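# What Synthetic Controls Identify When Outcomes Lie in a Curved Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** Okano and Kurisu (2026) bound the error of synthetic controls by their pre-treatment fit when the outcome space is isometric to a convex subset of a Hilbert space. We determine what happens without this assumption. First, the assumption is necessary. Among geodesic spaces with well-defined Fréchet means, it is equivalent to each of four properties: identification under autoregressive dynamics, exactness under a factor model, convexity of the fitting problem, and the existence of weights with no regret. Second, on a Riemannian manifold we compute the sharp identified set under geodesic autoregressions. A perfect pre-treatment fit identifies the flat de Rham coordinates of the counterfactual and nothing else, whatever the number of units and periods. Only the mean is identified for multivariate Gaussian distributions under the Wasserstein metric, and only the determinant for covariance matrices under the affine-invariant metric. Third, for stable dynamics we prove a finite-sample error bound with an explicit curvature term that does not grow with the complexity of the dynamics. On spherical and hyperbolic balls, no estimator improves the order of this term.

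## 1 Introduction

The synthetic control method (SCM) of Abadie and Gardeazabal (2003) and Abadie et al. (2010) predicts the untreated outcome of a treated unit by a weighted average of control units. Its premise is that weights which reproduce the unit before the intervention also reproduce it afterwards. In linear autoregressive and factor models this premise can be proved, and the coefficients of the model need not be estimated (Abadie et al., 2010; Ben-Michael et al., 2021). Chen (2023) gives a justification without an outcome model: averaged over treatment dates, the SCM predicts almost as well as the best fixed weights.

Many outcomes of interest are distributions, compositions, covariance matrices or trees. Gunsilius (2023) and Gunsilius et al. (2024) construct synthetic controls for distributions, and Boussim (2026) does so for compositions in log-ratio coordinates. Kurisu et al. (2025) treat general geodesic spaces by replacing averages with weighted Fréchet means, and Kurisu et al. (2026) add augmentation and time weights. The guarantees in these last two papers rest on conditions such as the persistence of latent balance after the intervention, or geodesic parallel trends.

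Okano and Kurisu (2026) derive the link between fit and error from an outcome model. Their functional synthetic control (FSC) method requires an isometry from the outcome space onto a closed convex subset of a Hilbert space. This covers functions and univariate distributions. It excludes multivariate Wasserstein spaces, compositions on the sphere, the affine-invariant metric on covariance matrices, and tree spaces. Their work leaves open whether the embedding is only a convenience for the proofs, and what can be learned when it does not exist.

We answer both questions. Theorem 1 shows that the autoregressive, factor-model and regret justifications of the SCM each force the embedding, as does convexity of the fitting problem. No smoothness, curvature bound or finite dimension is assumed.

Theorem 2 describes exactly what is lost on a manifold. We use the intrinsic version of the linear autoregression, built by moving along geodesics between lagged outcomes and common shocks. In a flat space, a perfect fit reduces the identified set to a point. In a curved space with irreducible holonomy, the identified set is the whole space. In general it is a level set of the flat coordinates. This is a statement about identification, so it applies to every estimator.

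Theorems 3 and 4 give the guarantee that remains for stable dynamics. The error is bounded by the pre-treatment imbalance, the noise, and a term proportional to curvature times the squared distance to the control units used. This term has the minimax order in constant curvature. Minimizing the bound is a convex program, with a penalty of the type proposed by Abadie and L'Hour (2021).

Several ideas in the proofs have precedents. The proof of Theorem 2 uses the local structure of convex sets (Cheeger and Gromoll, 1972). It also adapts the commutator argument by which Maurer and Rhodes (1965) represent arbitrary functions on a finite simple nonabelian group, with the curvature tensor in place of the commutator. Navas (2026) observes that holonomy makes difference-in-differences counterfactuals depend on a choice of path. The proof of Theorem 3 follows the use of auxiliary convex functions for manifold-valued martingales (Kendall, 1990; Arnaudon, 1997). To our knowledge, the characterization, the identified set and the matching error bounds are new.

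Section 2 gives the setting and examples. Section 3 studies identification, Section 4 gives the error bounds, and Section 5 concludes. Auxiliary lemmas and all proofs are in the Appendix.

## 2 Setup

### 2.1 Outcomes and Synthetic Controls

Units $i=1,\dots,N$ have outcomes $\nu_{it}$ in a metric space $(\mathcal M,d)$. Only unit 1 is treated, and only in period $T=T_0+1$. The target is its untreated outcome $\nu_{1T}^N$. Write $\nu_{i\cdot}=(\nu_{i1},\dots,\nu_{iT_0})$ for a pre-treatment path and $\nu_t=(\nu_{1t},\dots,\nu_{Nt})$ for a cross-section.

For a nonzero, nonnegative measure $\mu$ with finite support, let $F_\mu(z)=\int d^2(z,x)\,d\mu(x)$. A minimizer of $F_\mu$ is a Fréchet mean of $\mu$.

**Assumption 1.** The space $\mathcal M$ is geodesic. Every such $\mu$ has a unique Fréchet mean $b(\mu)$, which is continuous in the masses assigned to any fixed finite set of points.

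Hadamard spaces satisfy this assumption (Sturm, 2003), and so does the nonnegative orthant of a sphere. For all $x,y,z$,
$$(1-s)d^2(z,x)+s\,d^2(z,y)\ge s(1-s)d^2(x,y),$$
with equality at time $s$ of any geodesic from $x$ to $y$. Assumption 1 therefore makes geodesics unique. We denote this point by $[x,y]_s$; it equals $b((1-s)\delta_x+s\delta_y)$.

Let $\Delta$ be the simplex of weights $\gamma=(\gamma_2,\dots,\gamma_N)$. The synthetic outcome is $b_\gamma(\nu_t)=b(\sum_{i\ge2}\gamma_i\delta_{\nu_{it}})$. We say that $\gamma$ gives a *perfect fit* if $\nu_{1t}$ is a Fréchet mean of $\sum_{i\ge2}\gamma_i\delta_{\nu_{it}}$ for every $t\le T_0$.

For results on manifolds we use the following assumption instead.

**Assumption 2.** The space $\mathcal M$ is a smooth finite-dimensional Riemannian manifold without boundary. For every $x$, the map $\exp_x$ is a diffeomorphism from its maximal domain onto $\mathcal M$, with inverse $\log_x$.

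Completeness is not required. We put $[x,y]_s=\exp_x(s\log_xy)$ for every real $s$ for which this is defined.

### 2.2 Geodesic Autoregressions and Identified Sets

A *rule* $\Phi(x_1,\dots,x_{T_0})$ is a finite expression formed as follows. Each lag $x_t$ is a rule, and so is each constant in $\mathcal M$, which represents a common shock. If $\Phi$ and $\Phi'$ are rules, then so is $[\Phi,\Phi']_s$. A rule is *stable* if all its coefficients $s$ lie in $[0,1]$. Under Assumption 1 we use only stable rules. Under Assumption 2 we allow real coefficients, provided the expression is defined at all $N$ observed paths.

In a Hilbert space, the rules are exactly the maps $c+\sum_t\beta_tx_t$ with scalar $\beta_t$. Stable rules have $\beta_t\ge0$ and $\sum_t\beta_t\le1$. The rule $[c,x_1]_s$ has the form of the geodesic interpolation model of Kurisu et al. (2025).

To study identification, we take the most favorable case, in which there is no noise:
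$$\nu_{iT}^N=\Phi(\nu_{i\cdot}),\qquad i=1,\dots,N, \tag{1}$$
for an unknown rule $\Phi$. The identified set is
$$\mathcal I=\{\Phi(\nu_{1\cdot}):\ \Phi\text{ is a rule with }\Phi(\nu_{i\cdot})=\nu_{iT}\text{ for all }i\ge2\}.$$
The set $\mathcal I^{\rm st}$ is defined in the same way with stable rules.

### 2.3 Flat Coordinates and Examples

A manifold satisfying Assumption 2 is simply connected. We use its de Rham decomposition in the following form, which does not need completeness (Kobayashi and Nomizu, 1963, Chapter IV, Section 5). There is an orthogonal splitting into parallel subbundles,
$$T\mathcal M=V_0\oplus V_1\oplus\dots\oplus V_r,$$
along which $\mathcal M$ is locally a Riemannian product. The holonomy group is a product $H_1\times\dots\times H_r$. The group $H_a$ acts irreducibly and nontrivially on $V_a$, and trivially on the other summands. Let $P_a$ be the projection onto $V_a$.

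The bundle $V_0$ has a parallel orthonormal frame $Z_1,\dots,Z_k$. Parallel fields on $\mathcal M$ are gradients, so there is a map $\Psi:\mathcal M\to\mathbb R^k$ with
$$\Psi(y)-\Psi(x)=\big(\langle Z_l(x),\log_xy\rangle\big)_{l=1}^k. \tag{2}$$
We call $\Psi$ the *flat coordinates*. If $r=0$, it is an isometric embedding. If $k=0$, it is constant.

**Example 1 (Compositional data).** Taking square roots maps strictly positive compositions with at least three parts to the open positive orthant of a sphere. The curvature is constant and nonzero, so $r=1$ and $\Psi$ is constant.

**Example 2 (Covariance matrices).** For $m\ge2$, the positive definite $m\times m$ matrices with the affine-invariant metric form the product of a line and the irreducible symmetric space $SL_m/SO_m$. Thus $r=1$ and $\Psi(A)=m^{-1/2}\log\det A$.

**Example 3 (Gaussian distributions).** For nondegenerate Gaussian distributions on $\mathbb R^m$, $m\ge2$, with the 2-Wasserstein metric, $r=1$ and $\Psi$ is the mean vector. Appendix B.1 verifies this.

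## 3 Identification from Pre-Treatment Fit

### 3.1 Necessity of the Hilbert Embedding

A *weighting scheme* chooses $\gamma_t\in\Delta$ as a deterministic function of $\nu_1,\dots,\nu_{t-1}$. Following Chen (2023), its regret on a sequence of untreated cross-sections is
$$\mathrm{Reg}_n=\sum_{t=1}^nd^2(\nu_{1t},b_{\gamma_t}(\nu_t))-\min_{\gamma\in\Delta}\sum_{t=1}^nd^2(\nu_{1t},b_\gamma(\nu_t)).$$

**Theorem 1.** *Let Assumption 1 hold and fix $N\ge5$. The following are equivalent.*

*(a) The space $\mathcal M$ is isometric to a convex subset of a Hilbert space.*

*(b) (Autoregressive model.) For every $T_0$, the set $\mathcal I^{\rm st}$ is a single point whenever (1) holds for a stable rule and some weights give a perfect fit.*

*(c) (Factor model.) For all factors $\mu_1,\dots,\mu_J\in\mathcal M$ and probability vectors of loadings $\phi_1,\dots,\phi_N$, the outcomes $z_i=b(\sum_j\phi_{ij}\delta_{\mu_j})$ satisfy $z_1=b_\gamma(z)$ whenever $\gamma\in\Delta$ and $\phi_1=\sum_{i\ge2}\gamma_i\phi_i$.*

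*(d) (Convex fitting problem.) For every $z\in\mathcal M^N$, the function $\gamma\mapsto d^2(z_1,b_\gamma(z))$ is convex on $\Delta$.*

*(e) (No regret.) Some weighting scheme satisfies $\limsup_n\mathrm{Reg}_n/n\le0$ on every bounded sequence.*

*When these conditions hold, the FSC weights, which minimize past squared error, satisfy*
$$\mathrm{Reg}_n\le4D^2(N-1)\log(1+n^2)+2D^2 \tag{3}$$
*for outcomes in any set of diameter $D$.*

For complete separable $\mathcal M$, condition (a) is the standing assumption of Okano and Kurisu (2026). Their autoregressive error bound vanishes when the fit is perfect and there is no noise. By (b), no estimator has such a bound over stable rules in any other space satisfying Assumption 1. By (e), dropping the outcome model does not enlarge the class of spaces for deterministic weighting schemes.

The main content of the theorem is that each of (b)–(e) implies (a). Inequality (3) extends the scalar bound of Chen (2023), using the method of Hazan et al. (2007).

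### 3.2 The Identified Set on a Manifold

We exclude control units that duplicate the treated unit in an entire curved factor.

**Assumption 3.** For every $a\in\{1,\dots,r\}$ and $j\ge2$, there is a $t\le T_0$ with $P_a\log_{\nu_{jt}}\nu_{1t}\ne0$.

In Example 1, this says that no control has exactly the treated unit's pre-treatment path. In Example 2, the same is required after rescaling all matrices to determinant one. In Example 3, it is required of the covariance matrices.

**Theorem 2.** *Let Assumptions 2 and 3 and model (1) hold.*

*(a) The set $\mathcal I$ is a union of level sets of $\Psi$. If $\gamma$ gives a perfect fit, then*
$$\mathcal I=\Big\{y\in\mathcal M:\ \Psi(y)=\sum_{i=2}^N\gamma_i\Psi(\nu_{iT})\Big\}. \tag{4}$$

*(b) Let $C\subset\mathcal M^N$ be the set of cross-sections $(\Phi(\nu_{i\cdot}))_{i=1}^N$ that stable rules generate from the given pre-treatment panel. There is a relatively open dense set $C^\circ\subset C$ with the following property. If the true untreated cross-section $z$ lies in $C^\circ$, then $\mathcal I^{\rm st}$ contains a neighborhood of $z_1$ in $\{y:\Psi(y)=\Psi(z_1)\}$.*

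Equation (4) says that the ordinary SCM, applied to the flat coordinates, extracts all the information in the panel. In Example 1, every positive composition is a possible counterfactual. In Example 2, the identified set consists of all matrices with determinant $\prod_i(\det\nu_{iT})^{\gamma_i}$. In Example 3, the mean is identified and the covariance matrix is unrestricted, including the marginal variances. For univariate distributions, in contrast, Theorem 1 identifies the whole counterfactual distribution.

These conclusions hold for all $N$ and $T_0$, however small the nonzero curvature is. Part (b) shows that they are not caused solely by extrapolating dynamics. Under stability the identified set can be small, but generically it still has full dimension in the level set. We now bound its size.

## 4 Finite-Sample Error Bounds

### 4.1 Error Bound under a Stable Autoregressive Model

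Let $R$ denote the curvature tensor. Norms of tensors are multilinear operator norms.

**Assumption 4.** There is a compact geodesically convex set $B\subset\mathcal M$ of diameter at most $D$ on which $\|R\|\le\kappa$, $\|\nabla R\|\le\kappa'$, and all sectional curvatures are at most $D^{-2}$. The pre-treatment outcomes lie in $B$, and
$$\nu_{iT}^N=\exp_{\Phi(\nu_{i\cdot})}(\varepsilon_i)\in B,\qquad i=1,\dots,N,$$
where $\Phi$ is a stable rule with constants in $B$. Given the pre-treatment outcomes, the $\varepsilon_i$ are independent, have mean zero, and satisfy $|\varepsilon_i|\le\sigma$.

The upper bound on sectional curvature places no restriction on $D$ when the curvature is nonpositive. Define
$$\Lambda=\kappa D+\kappa'D^2,\qquad h_i=\max_{t\le T_0}d(\nu_{1t},\nu_{it}),\qquad e_t(\gamma)=\sum_{i=2}^N\gamma_i\log_{\nu_{1t}}\nu_{it}.$$
The imbalance $e_t(\gamma)$ vanishes under a perfect fit. In a flat space its norm is the usual pre-treatment error.

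**Theorem 3.** *Let Assumptions 2 and 4 hold. Let $\hat\gamma\in\Delta$ be any function of the pre-treatment outcomes, and let $\hat\nu_{1T}^N$ minimize $\sum_{i\ge2}\hat\gamma_id^2(\cdot,\nu_{iT})$ over $B$. For every $\delta>0$, with probability at least $1-2e^{-\delta^2/2}$,*
$$d(\nu_{1T}^N,\hat\nu_{1T}^N)\le4\max_{t\le T_0}|e_t(\hat\gamma)|+\sigma(1+4\delta\|\hat\gamma\|_2)+\Lambda\Big(84\sum_{i=2}^N\hat\gamma_ih_i^2+14\sigma^2\Big). \tag{5}$$

The first two terms correspond to those in Theorem 1 of Okano and Kurisu (2026). The third is due to curvature and disappears in a flat space. The constants do not depend on the dimension, the number of lags, or the number of operations in $\Phi$. Each operation introduces a curvature error, and the main step of the proof shows that their total stays bounded.

**Remark 1 (Choice of weights).** The right side of (5) is convex in $\hat\gamma$, so it can be minimized over $\Delta$ when $B$ and $\sigma$ are specified. The objective combines a tangent-space fit, as in Gunsilius et al. (2024), with a penalty on distant controls, as in Abadie and L'Hour (2021). Geometry determines the penalty's coefficient. With $\delta=\sqrt{2\log(2/\alpha)}$, the minimum is the radius of a prediction ball with coverage at least $1-\alpha$.

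### 4.2 Sharpness of the Curvature Term

**Theorem 4.** *Let $\mathcal M$ be an open hemisphere of curvature $\kappa>0$ or a hyperbolic space of curvature $-\kappa$, of dimension at least two. Let $\kappa D^2\le1$, $0<h\le D/2$, $N\ge3$ and $T_0\ge2$. There is a panel in a ball of radius $D/2$, with a perfect fit and $h_i=h$ for all $i\ge2$, for which*
$$\operatorname{diam}\mathcal I^{\rm st}\ge\kappa Dh^2/20.$$
*Two rules attain this separation, each with at most one operation and with constants in the ball.*

Consider noiseless panels in this ball that satisfy Assumption 4, admit a perfect fit, and have $\max_ih_i\le h$. Since $\kappa'=0$, Theorems 3 and 4 give
$$\frac{\kappa Dh^2}{40}\ \le\ \inf_{\hat\nu}\ \sup\ d(\nu_{1T}^N,\hat\nu)\ \le\ 84\,\kappa Dh^2,$$
where the infimum is over all estimators. The synthetic control attains this order.

**Remark 2 (Trees).** In a Hadamard space, convexity of the metric makes stable rules 1-Lipschitz for the maximum distance between paths. Jensen's inequality (Sturm, 2003) then bounds the noiseless error by $\sum_i\gamma_ih_i$. This order is sharp on a tree with a branch point. In the proof of Theorem 4, place $a_+$, $a_-$ and $c$ on three different branches, at distance $h$ from the branch point. The two counterfactuals are then $h/2$ apart. The worst-case error left by a perfect fit is thus zero in flat spaces, of order $h^2$ on spherical and hyperbolic balls, and of order $h$ on trees.

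## 5 Concluding Remarks

The Hilbert embedding characterizes the spaces in which the standard exact guarantees for synthetic controls hold. On a manifold, a perfect fit identifies the flat coordinates. Control of the remaining coordinates requires further restrictions, such as stable dynamics and nearby control units. The choice of metric is therefore part of the identifying assumptions.

Our identification results leave the rule unspecified, as the SCM does. An analyst who commits to a small parametric family may obtain identification by fitting it. Theorem 1(e) does not cover randomized schemes or predictions other than weighted Fréchet means of the controls. Extending Theorem 2 to singular or infinite-dimensional spaces, and Theorem 3 to factor models with noisy pre-treatment outcomes, remains open.

## Appendix A: Auxiliary Results

### A.1 A Criterion for Flatness

Under Assumption 1, write $\mathrm{Var}(\mu)=\min F_\mu$, without normalizing $\mu$. The function $\epsilon\mapsto\mathrm{Var}(\mu+\epsilon\delta_y)$ is a minimum of affine functions. The one that attains the minimum has slope $d^2(y,b(\mu+\epsilon\delta_y))$, which is continuous in $\epsilon$. Hence
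$$\mathrm{Var}(\mu+\epsilon\delta_y)-\mathrm{Var}(\mu)=\int_0^\epsilon d^2(y,b(\mu+u\delta_y))\,du. \tag{6}$$

**Lemma A.1.** *Let Assumption 1 hold. Suppose that for all $x,x',y\in\mathcal M$ and $\epsilon\ge0$, the measure $\mu=(\delta_x+\delta_{x'})/2$ satisfies*
$$d(y,b(\mu+\epsilon\delta_y))=\frac{d(y,b(\mu))}{1+\epsilon}. \tag{7}$$
*Then $\mathcal M$ is isometric to a convex subset of a Hilbert space.*

*Proof.* Put $m=[x,x']_{1/2}$ and $b_\epsilon=b(\mu+\epsilon\delta_y)$. As $\epsilon\to\infty$, (7) gives
$$\mathrm{Var}(\mu+\epsilon\delta_y)=F_\mu(b_\epsilon)+\epsilon d^2(y,b_\epsilon)\to F_\mu(y).$$
The integral in (6) tends to $d^2(y,m)$. Therefore
$$d^2(y,m)=\tfrac12d^2(y,x)+\tfrac12d^2(y,x')-\tfrac14d^2(x,x').$$

The passage from this identity to an embedding is classical (see Blumenthal, 1953), and we include the argument. Fix $o$ and let
$$k(x,y)=\tfrac12\{d^2(x,o)+d^2(y,o)-d^2(x,y)\}.$$
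By the identity and continuity, $k(\cdot,y)$ is affine along geodesics. Given points $x_i$ and a probability vector $\alpha$, repeated interpolation thus produces a point $x_\alpha$ with $k(x_\alpha,\cdot)=\sum_i\alpha_ik(x_i,\cdot)$.

Consider real coefficients $c_i$. Since $k(o,\cdot)=0$, we may add $o$ to the list of points and assume $\sum_ic_i=0$. Then $c=\lambda(\alpha-\beta)$ for probability vectors $\alpha,\beta$, and
$$\sum_{i,j}c_ic_jk(x_i,x_j)=\lambda^2d^2(x_\alpha,x_\beta)\ge0.$$
The map $x\mapsto k(x,\cdot)$ is therefore an isometry into the reproducing kernel Hilbert space of $k$. It sends geodesics to segments, so its image is convex. ∎

### A.2 Convex Subsets of a Manifold

**Lemma A.2.** *Let $\mathcal X$ satisfy Assumption 2, and let $C\subset\mathcal X$ be nonempty and geodesically convex. There is an embedded submanifold $E\supset C$ with the following properties.*

*(i) The interior $C^\circ$ of $C$ in $E$ is dense in $C$. If $q\in C^\circ$, then $\exp_qv\in C$ for all small $v\in T_qE$.*

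*(ii) For $q\in C$, the space $T_qE$ contains $\log_qC$ and is closed under $(u,v,w)\mapsto R(u,v)w$. Parallel transport along curves in $C$ preserves $TE$.*

*(iii) Suppose $C$ contains $[x,y]_s$ whenever $x,y\in C$, $s\in\mathbb R$ and this point is defined. Then $\exp_qv\in C$ for all $q\in C$ and all $v\in T_qE$ in the domain of $\exp_q$.*

*Proof.* Let $\Sigma\subset C$ be an embedded submanifold of the largest possible dimension $k\ge0$, and fix $q_0\in\Sigma$. Suppose $z\in C$ and $\log_{q_0}z\notin T_{q_0}\Sigma$. The map $(q,s)\mapsto[q,z]_s$ on $\Sigma\times[0,1]$ then has rank $k+1$ at $(q_0,0)$, and hence at $(q_0,s)$ for small $s>0$. Its image lies in $C$, contradicting maximality. Thus $C$ is contained in the $k$-dimensional submanifold
$$E=\{z:\log_{q_0}z\in T_{q_0}\Sigma\}.$$

For $z\in C$ and $0\le s<1$, the map $q\mapsto[q,z]_s=\exp_z((1-s)\log_zq)$ is an embedding. The image of $\Sigma$ is $k$-dimensional and lies in $C$, so it lies in $C^\circ$. Letting $s\to1$ proves density.

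For $q,z\in C$, the geodesic from $q$ to $z$ lies in $E$, so $\log_qz\in T_qE$. If $q\in C^\circ$, equality of dimensions shows that $\log_qC^\circ$ is a neighborhood of zero in $T_qE$. This proves (i) and shows that $C^\circ$ is totally geodesic. On $C^\circ$, the second fundamental form of $E$ therefore vanishes and $TE$ is closed under $R$. Both properties extend to $C$ by continuity, which proves (ii).

Under the hypothesis of (iii), extending short geodesics from $q_0$ gives $C=E=C^\circ$. Extending the short geodesics from $q$ supplied by (i) completes the proof. ∎

### A.3 Derivatives of Stable Rules

**Lemma A.3.** *Let Assumption 2 hold, and let $B$ and $\Phi$ be as in Assumption 4. Let $x_t(u)$ be smooth curves in $\mathcal M$. Suppose that at a given $u$ they lie in $B$, have speed at most $h$, and have covariant acceleration of norm at most $k$. At that $u$, the curve $\Phi(x_1(u),\dots,x_{T_0}(u))$ has speed at most $2h$ and acceleration of norm at most $2k+14\Lambda h^2$. For $p\in B$, the same bounds hold for the curve $\log_px_1(u)$ in $T_p\mathcal M$.*

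*Proof.* Rescale so that $D=1$ and $\Lambda=\kappa+\kappa'$. Each operation in $\Phi$ gives a family of geodesics $s\mapsto f(s,u)$, $0\le s\le1$, joining the values of two subexpressions. At the given $u$, all these segments lie in $B$. Put
$$X=\partial_sf,\qquad J=\partial_uf,\qquad K=\nabla_uJ,\qquad \ell=|X|\le1.$$
Primes on fields and functions along a segment denote differentiation in $s$.

*Step 1: variation equations.* The Jacobi equation is $J''+R(J,X)X=0$. Commuting derivatives gives
$$K''=\nabla_u(J'')+R(X,J)J'+(R(X,J)J)'.$$
Substitute the Jacobi equation, and use $\nabla_uX=J'$ and the first Bianchi identity. This yields
$$K''+R(K,X)X=Q:=4R(X,J)J'+(\nabla_JR)(X,J)X+(\nabla_XR)(X,J)J.$$
In particular,
$$|Q|\le4\kappa\ell|J||J'|+2\kappa'\ell^2|J|^2\le2\kappa|J'|^2+2\Lambda\ell^2|J|^2.$$

Let $Lg=g''+\ell^2g$. Since sectional curvatures are at most one,
$$L|J|\ge0,\qquad L|K|\ge-|Q|,\qquad L(|J|^2)\ge2|J'|^2-\ell^2|J|^2. \tag{8}$$
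The first two inequalities hold in the sense of distributions. They follow by differentiating $(|Z|^2+\eta)^{1/2}$ twice for $Z=J,K$ and letting $\eta\downarrow0$.

*Step 2: a maximum principle.* Since $\ell\le1<\pi$, a continuous $g$ with $Lg\ge0$ satisfies
$$g(s)\le w(1-s)g(0)+w(s)g(1),\qquad w(s)=\frac{\sin(s\ell)}{\sin\ell}\in[0,2s], \tag{9}$$
where $w(s)=s$ if $\ell=0$. Fix $p\in B$ and let $\varphi=\cos d(p,\cdot)$, so that $1/2\le\varphi\le1$ on $B$. Hessian comparison gives $L\varphi\le0$.

Suppose $g$ is a function of $(f,J,K)$ with $Lg\ge0$ on every segment. Suppose also that $g\le A$ at the lags and constants of $\Phi$, where $A\ge0$. Apply (9) to $g-2A\varphi$, inductively over the expression. We obtain $g\le2A\varphi\le2A$ on every segment, whatever the length of the expression. Taking $g=|J|$ gives $|J|\le2h$.

*Step 3: the second derivative.* Let
$$U=|K|+\kappa|J|^2+12\Lambda h^2(1-\varphi).$$
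By (8) and $L(1-\varphi)\ge\ell^2$,
$$LU\ge\ell^2(12\Lambda h^2-3\Lambda|J|^2)\ge0.$$
At the lags and constants, $U\le k+7\Lambda h^2$. Step 2 gives $|K|\le2k+14\Lambda h^2$.

For the logarithm, consider the single family $f(s,u)=[p,x_1(u)]_s$. Here $J$, $K$ and $U$ vanish at $s=0$. Thus (9) gives $|J(s)|\le2sh$ and $|K(s)|\le2s(k+7\Lambda h^2)$. Divide by $s$ and let $s\downarrow0$. The claim follows from $J'(0)=\partial_u\log_px_1$ and $K'(0)=\partial_u^2\log_px_1$. ∎

## Appendix B: Proofs

### B.1 Proofs for Section 2

**Verification of Example 3.** We use the description of this geometry in Takatsu (2011). The space is the product of $\mathbb R^m$ and the manifold of covariance matrices. On the latter, geodesics are $(I+sS)A(I+sS)$ with $S$ symmetric. They have squared speed $\operatorname{tr}(SAS)$ and exist as long as $I+sS$ is positive definite. This gives Assumption 2. At $A=I$, the operator $R(S,S')$ is a fixed nonzero multiple of commutation with $SS'-S'S$.

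These operators annihilate $I$ and act irreducibly on the traceless symmetric matrices. If the covariance manifold were reducible, $\mathbb RI$ would therefore be a de Rham summand. Being one-dimensional, it would extend to a nonzero parallel field $Z$.

The geodesic formula shows that $G=\operatorname{grad}(\operatorname{tr}A/2)$ satisfies $\nabla G=\mathrm{id}$. Hence all curvature operators annihilate both $G$ and $Z$. Their common kernel has dimension one at $I$, and at most one nearby. Thus $Z=fG$ near $I$, and $0=\nabla Z=df\otimes G+f\,\mathrm{id}$. The dimension exceeds one, so $f=0$, a contradiction. ∎

### B.2 Proofs for Section 3

**Proof of Theorem 1.**

*(a) implies (b)–(e).* Identify $\mathcal M$ with the convex set. Fréchet means are weighted averages and rules are affine, which gives (b), (c) and (d).

To prove (3), and hence (e), assume $D>0$. Write the loss in period $t$ as $f_t(\gamma)=\gamma'G_t\gamma$, where $G_t$ is the Gram matrix of $(\nu_{it}-\nu_{1t})_{i\ge2}$. Let $A_t=\sum_{s\le t}G_s$, and let $\gamma_t$ minimize $\gamma'A_{t-1}\gamma$ over $\Delta$. Put $v_t=\gamma_t-\gamma_{t+1}$ and $a_t=f_t(\gamma_t)-f_t(\gamma_{t+1})$.

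Induction on $n$ gives $\sum_{t\le n}f_t(\gamma_{t+1})\le\min_\gamma\sum_{t\le n}f_t(\gamma)$, so $\mathrm{Reg}_n\le\sum_ta_t$. Optimality of $\gamma_t$ and $\gamma_{t+1}$, together with $f_t\le D^2$ on $\Delta$, gives
$$v_t'A_tv_t\le a_t\le2D(v_t'G_tv_t)^{1/2}.$$
Set $\eta=D^2/n$ and $u_t=\operatorname{tr}\{(A_t+\eta I)^{-1}G_t\}$. Since $\|v_t\|_2^2\le2$, we obtain $a_t^2\le4D^2u_t(a_t+2\eta)$, and so $a_t\le4D^2u_t+2\eta$. Concavity of $\log\det$ and $\operatorname{tr}A_n\le(N-1)nD^2$ give
$$\sum_tu_t\le\log\det(I+A_n/\eta)\le(N-1)\log(1+n^2).$$
This proves (3).

*(b) implies (a), and (c) implies (a).* Fix $x,x',y,\epsilon$ and $\mu$ as in Lemma A.1. Put
$$m=[x,x']_{1/2},\qquad q=b(\mu+\epsilon\delta_y),\qquad q'=[m,y]_{\epsilon/(1+\epsilon)}.$$
It suffices to show that $q=q'$.

Under (b), take $T_0=3$ and the paths
$$\nu_{1\cdot}=(q,q,q'),\quad\nu_{2\cdot}=(x,x',m),\quad\nu_{3\cdot}=(x',x,m),\quad\nu_{i\cdot}=(y,y,y)\ \ (i\ge4).$$
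The weights $(\frac12,\frac12,\epsilon,0,\dots,0)/(1+\epsilon)$ give a perfect fit. The rules $[x_1,x_2]_{1/2}$ and $x_3$ agree on all controls. Their values on unit 1 are $q$ and $q'$, so $q=q'$.

Under (c), take factors $(x,x',y)$ and loadings $\phi_2=(\frac12,\frac12,0)$ and $\phi_i=(0,0,1)$ for $i\ge3$. Let $\gamma=(1,\epsilon,0,\dots,0)/(1+\epsilon)$ and $\phi_1=\sum_i\gamma_i\phi_i$. Then $z_1=q$ and $b_\gamma(z)=q'$.

*(d) implies (a).* Fix $x,x',y$, and let $\pi$ be any probability measure on these points. Put $p=b(\pi)$, $\ell=d(p,y)$ and $\pi_\theta=(1-\theta)\delta_p+\theta\pi$. Then $b(\pi_\theta)=p$ for all $\theta\in[0,1]$. There are at least four controls, so (d) makes $f(\rho)=d^2(y,b(\rho))$ convex on the probability measures supported on $\{x,x',y,p\}$. Define
$$I(\theta)=\lim_{s\downarrow0}\frac{\ell^2-f((1-s)\pi_\theta+s\delta_y)}{s}\in[0,\infty].$$
By convexity, this limit is also the supremum over $s\in(0,1]$. The formula for two-point means gives $I(0)=2\ell^2$. We show that $I(1)=2\ell^2$.

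First, (6) gives $I(\theta)=\lim_{\epsilon\downarrow0}2\epsilon^{-2}Q_\theta(\epsilon)$, where
$$\begin{aligned}Q_\theta(\epsilon)&=\mathrm{Var}(\pi_\theta)+\epsilon\ell^2-\mathrm{Var}(\pi_\theta+\epsilon\delta_y)\\&=\sup_z\Big\{\epsilon(\ell^2-d^2(z,y))-(1-\theta)d^2(z,p)-\theta(F_\pi(z)-F_\pi(p))\Big\}.\end{aligned}$$
This is a supremum of affine functions of $\theta$, so $I$ is convex. Also, $F_\pi(z)\ge F_\pi(p)$ and $\ell^2-d^2(z,y)\le2\ell\,d(z,p)$. Maximizing over $d(z,p)$ gives
$$I(\theta)\le2\ell^2/(1-\theta),\qquad\theta<1. \tag{10}$$

Second, fix $\theta\in(0,1)$, $\theta'\in[0,1]$ and $s'\in(0,1]$. For small $\lambda>0$ there is a $\theta''\in(0,1)$ with
$$(1-\lambda s')\pi_\theta+\lambda s'\delta_y=\lambda\{(1-s')\pi_{\theta'}+s'\delta_y\}+(1-\lambda)\pi_{\theta''}.$$
Apply convexity of $f$ and use $f(\pi_{\theta''})=\ell^2$. Letting $\lambda\downarrow0$ and then $s'\downarrow0$ gives $I(\theta)\ge I(\theta')$.

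Thus $I$ is constant on $(0,1)$, and this constant is at least $I(0)$ and $I(1)$. By (10) it equals $2\ell^2$, so $I(1)\le2\ell^2$. Convexity of $I$ gives $I(1)\ge2I(1/2)-I(0)=2\ell^2$.

Now let $\mu=(\delta_x+\delta_{x'})/2$ and $g(\epsilon)=d^2(y,b(\mu+\epsilon\delta_y))$. Applying the result to $\pi=(\mu+\epsilon\delta_y)/(1+\epsilon)$ shows that $g$ has right derivative $-2g(\epsilon)/(1+\epsilon)$ at every $\epsilon\ge0$. The continuous function $(1+\epsilon)^2g(\epsilon)$ has zero right derivative everywhere, so it is constant. This is (7), and Lemma A.1 applies.

*(e) implies (d).* Suppose the loss $f$ of some cross-section is not convex. By continuity, there are $\gamma',\gamma''\in\Delta$, with midpoint $\bar\gamma$, such that
$$f(\bar\gamma)-\tfrac12\{f(\gamma')+f(\gamma'')\}=2c>0.$$
Choose $\rho\in(0,1)$ such that $f(\gamma)\ge f(\bar\gamma)-c$ whenever $\gamma\in\Delta$ and $\gamma_j>\bar\gamma_j-\rho$ for all $j$.

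Fix $x\ne y$. For $j\ge2$, consider the cross-section with unit 1 at $y$, unit $j$ at $[x,y]_\rho$, and all other units at $x$. Its loss is $f_j(\gamma)=d^2(x,y)(1-\rho\gamma_j)^2$. If $\gamma_j\le\bar\gamma_j-\rho$, then
$$f_j(\gamma)-\tfrac12\{f_j(\gamma')+f_j(\gamma'')\}\ge\rho^2d^2(x,y).$$

For any weights, one of these $N$ cross-sections therefore has a loss that exceeds the average loss of $\gamma'$ and $\gamma''$ by at least $c'=\min\{c,\rho^2d^2(x,y)\}$. Given a weighting scheme, choose such a cross-section recursively in each period. The resulting sequence is bounded and has $\mathrm{Reg}_n\ge c'n$ for all $n$. ∎

**Proof of Theorem 2.** Let $C$ be the set of cross-sections $(\Phi(\nu_{i\cdot}))_{i=1}^N$. In part (a), $\Phi$ ranges over all rules, and in part (b) over stable rules. In both cases, $C$ is geodesically convex in $\mathcal M^N$. It contains the diagonal and the cross-sections $\nu_1,\dots,\nu_{T_0}$.

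Take $E$ from Lemma A.2, and put $W_p=T_{(p,\dots,p)}E\subset(T_p\mathcal M)^N$. By part (ii) of that lemma:

- $W_p$ contains every $(v,\dots,v)$ and every $(\log_p\nu_{it})_{i=1}^N$ with $t\le T_0$.
- Simultaneous parallel transport along a curve from $p$ to $p'$ maps $W_p$ onto $W_{p'}$.
- If $u,v,w\in W_p$, then $(R(u_i,v_i)w_i)_{i=1}^N\in W_p$.

*Step 1: separating the factors.* Fix $a\ge1$. The space $W_p$ is invariant under the simultaneous action of $H_a$, and hence of its compact closure. The average of that action over the closure is $\mathrm{id}-P_a$ in each coordinate. Therefore $W_p$ is invariant under coordinatewise application of $P_a$.

*Step 2: separating the treated unit from the controls.* For $A\subset\{2,\dots,N\}$, let
$$U_A(p)=\{u_1:\ u\in W_p\cap V_a(p)^N,\ u_j=0\text{ for all }j\in A\}.$$
Parallel transport preserves these subspaces. By irreducibility, either $U_A=0$ everywhere or $U_A=V_a$ everywhere.

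For $A=\{j\}$, choose $t$ from Assumption 3 and take $p=\nu_{jt}$. The vector $u=(P_a\log_p\nu_{it})_i$ belongs to $W_p$ and has $u_j=0$ and $u_1\ne0$. Hence $U_{\{j\}}=V_a$.

Since $H_a$ is nontrivial and $\mathcal M$ is simply connected, the bundle $V_a$ is not flat. By the local product structure, there are a point $p$ and vectors $u_1,v_1,w\in V_a(p)$ with $R(u_1,v_1)w\ne0$.

Suppose $U_A=U_{A'}=V_a$. Extend $u_1$ and $v_1$ to $u,v\in W_p\cap V_a(p)^N$ that vanish on $A$ and $A'$, respectively. Then
$$(R(u_i,v_i)w)_{i=1}^N\in W_p\cap V_a(p)^N$$
vanishes on $A\cup A'$ and has a nonzero first coordinate. Thus $U_{A\cup A'}=V_a$. By induction, $U_{\{2,\dots,N\}}=V_a$.

This holds for every $a\ge1$. Transporting along a geodesic from the diagonal to $z\in C$ gives
$$(v,0,\dots,0)\in T_zE\qquad\text{for all }z\in C\text{ and }v\perp V_0(z_1). \tag{11}$$

*Step 3: moving the counterfactual.* Let $z\in C$ and $\Psi(y)=\Psi(z_1)$. By (2), $v=\log_{z_1}y$ is orthogonal to $V_0(z_1)$. Moreover,
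$$\exp_z(v,0,\dots,0)=(y,z_2,\dots,z_N).$$
For stable rules, (11) and Lemma A.2(i) place this point in $C$ when $z\in C^\circ$ and $y$ is near $z_1$. This proves (b). For general rules, Lemma A.2(iii) places it in $C$ for all such $z$ and $y$. Hence $\mathcal I$ is a union of level sets.

Finally, (2) shows that $\Psi$ is affine along geodesics. Every rule therefore satisfies $\Psi(\Phi(x))=c+\sum_t\beta_t\Psi(x_t)$ for some $c$ and $\beta$. A perfect fit gives the first-order condition $\sum_i\gamma_i\log_{\nu_{1t}}\nu_{it}=0$, and so $\Psi(\nu_{1t})=\sum_i\gamma_i\Psi(\nu_{it})$ for $t\le T_0$. It follows that $\mathcal I$ is contained in the level set in (4). By (1), $\mathcal I$ is nonempty, so it equals that level set. ∎

### B.3 Proofs for Section 4

**Proof of Theorem 3.** Condition on the pre-treatment outcomes. Put $m_i=\Phi(\nu_{i\cdot})$ and $p=m_1$. For $i\ge2$, define
$$c_i(u)=\Phi([\nu_{11},\nu_{i1}]_u,\dots,[\nu_{1T_0},\nu_{iT_0}]_u),\qquad0\le u\le1.$$
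This curve joins $p$ to $m_i$ in $B$. By Lemma A.3, its speed is at most $2h_i$ and its acceleration has norm at most $14\Lambda h_i^2$. A second application of the lemma gives $|(\log_pc_i)''|\le84\Lambda h_i^2$. Hence
$$|\log_pm_i-c_i'(0)|\le42\Lambda h_i^2.$$
The differential of $\Phi$ at $\nu_{1\cdot}$ is linear, so
$$\sum_i\hat\gamma_ic_i'(0)=d\Phi(e_1(\hat\gamma),\dots,e_{T_0}(\hat\gamma)).$$
By Lemma A.3, this vector has norm at most $2\max_t|e_t(\hat\gamma)|$.

Applying the lemma to the geodesic $u\mapsto\exp_{m_i}(u\varepsilon_i)$ gives
$$|\log_p\nu_{iT}-\log_pm_i-\xi_i|\le7\Lambda\sigma^2,\qquad\xi_i=d(\log_p)_{m_i}\varepsilon_i.$$
The $\xi_i$ are independent, have mean zero, and satisfy $|\xi_i|\le2\sigma$. For independent mean-zero vectors $\zeta_i$ in a Hilbert space with $|\zeta_i|\le a_i$, Pinelis (1994, Theorem 3.5) gives
$$P\Big(\Big|\sum_i\zeta_i\Big|>\delta\|a\|_2\Big)\le2e^{-\delta^2/2}.$$
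With the stated probability, the vector $G=\sum_i\hat\gamma_i\log_p\nu_{iT}$ therefore satisfies
$$|G|\le2\max_t|e_t(\hat\gamma)|+42\Lambda\sum_i\hat\gamma_ih_i^2+7\Lambda\sigma^2+2\delta\sigma\|\hat\gamma\|_2.$$

Let $F=\frac12\sum_i\hat\gamma_id^2(\cdot,\nu_{iT})$. Its gradient at $p$ is $-G$. By Hessian comparison, its Hessian on $B$ is at least $\cot1>1/2$. Along the unit-speed geodesic from $p$ to $\hat\nu_{1T}^N$, the derivative of $F$ is at least $-|G|$ at the start. It is at most zero at the end, by minimality. Thus $d(p,\hat\nu_{1T}^N)\le2|G|$. Adding $d(\nu_{1T}^N,p)\le\sigma$ proves (5). ∎

**Proof of Theorem 4.** Rescale so that $\kappa=1$. It suffices to take $N=3$ and $T_0=2$, since controls and periods can be duplicated. Let $o$ be the pole of the hemisphere, or any point of the hyperbolic space. For orthonormal $v,w\in T_o\mathcal M$, put
$$a_\pm=\exp_o(\pm hv),\qquad c=\exp_o(Dw/2),\qquad y_\pm=[a_\pm,c]_{1/2},$$
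$$q=[y_+,y_-]_{1/2},\qquad m=[o,c]_{1/2}.$$
All these points lie in the closed ball of radius $D/2$ about $o$.

Give the two controls the paths $(a_\pm,y_\pm)$ and the post-treatment outcomes $y_\pm$. Give unit 1 the path $(o,q)$. Equal weights give a perfect fit. The rules $x_2$ and $[x_1,c]_{1/2}$ both reproduce the controls, and their counterfactuals are $q$ and $m$.

On the unit sphere, the midpoint of two points is their normalized sum. By symmetry, $q$ is proportional to $(\cos h)o+c$. Resolving this vector along $m$ and its orthogonal complement gives
$$\tan d(q,m)=\tan^2(h/2)\tan(D/4).$$
Also, $\sin d(y_\pm,q)=\sin h/|a_\pm+c|\le\sin h$, so $h_i=h$.

The same calculation on the hyperboloid, with the Minkowski norm, gives $h_i=h$ and
$$\tanh d(q,m)=\tanh^2(h/2)\tanh(D/4).$$
Both $h/2$ and $D/4$ lie in $[0,1/4]$. On that interval, $\tanh x\ge0.97x$ and $\arctan x\ge0.97x$. In either geometry,
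$$d(q,m)\ge0.97^3\,Dh^2/16\ge Dh^2/20.$$
Undoing the rescaling proves the theorem. ∎
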